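# 1 Near-Linear Time Estimation of Subset Tree Kernels and Inexact String Kernels

Claude

*Autonomous unpublished manuscript*

In this chapter we show that the normalized subset tree kernel of Collins and Duffy can be estimated to additive error ε in randomized time Õ(n/ε²), for trees with n nodes of any height and degree. The same bound holds for substring kernels with unboundedly many mismatches and arbitrary nonnegative length and position weights, provided the substitution matrix is fixed, nonnegative, positive semidefinite and has unit diagonal.

The method applies to every sum-product dynamic program with a fixed number of states that compares the children of two nodes position by position, using nonnegative local kernels with sparse features. It also yields approximate training and prediction. Under the randomized Strong Exponential Time Hypothesis, neither exact evaluation nor multiplicative approximation of the two kernels is possible in general in time O(n^{2−δ}), for any δ > 0.

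## 1.1 Introduction

A kernel on strings or trees usually counts the pieces that two objects share (Haussler, 1999). The count comes from a table with one entry for each pair of positions, so its cost is quadratic. Vishwanathan and Smola (2004) removed this cost for exactly matching substrings and complete subtrees. Their method leaves out two important families.

- **Subset trees.** The kernel of Collins and Duffy (2001) counts fragments that may stop short of the leaves. Vishwanathan and Smola remark, without proof, that it needs quadratic time.
- **Inexact matches.** Their freedom in choosing weights does not extend to substrings that match approximately. Hofmann et al. (2008) list a general linear time method for strings with mismatches as an open question.

We treat both families, with the accuracy

$$|\hat K-K(x,y)|\le\varepsilon\sqrt{K(x,x)K(y,y)}.\tag{1.1}$$

This is the guarantee that a random projection of the feature vectors would give. It determines the normalized kernel $\bar K(x,y)=K(x,y)/\sqrt{K(x,x)K(y,y)}$ to within $O(\varepsilon)$, which suffices for large margin learning.

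Several methods speed up the subset tree kernel. Moschitti (2006) visits only pairs of nodes with equal productions, which is fast on typical parse trees but quadratic in the worst case. Rieck et al. (2010) keep a selected part of the feature space. Zanzotto and Dell'Arciprete (2012) embed trees in linear time, but their analysis assumes an idealized composition of vectors. The recursive tensor sketch of Ahle et al. (2020) has a rigorous analysis, but its dimension grows polynomially with the number of tensor factors, here the size of a fragment. For strings, the methods of Leslie et al. (2002) and Farhan et al. (2017) fix the substring length and a bound on the number of mismatches. We know of no published algorithm that attains (1.1) for the subset tree kernel in worst-case time $O(n^{2-\delta})$.

Our starting point is that about $n/\varepsilon^2$ random entries determine the sum of a nonnegative positive semidefinite table (Backurs et al., 2021, Claim 1). This alone gives no saving, since one entry can take linear time to evaluate. A small additive error in each normalized entry is also insufficient, since entries of order $1/n$ can carry most of the sum.

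We therefore replace each entry by a *coin whose bias is exactly the normalized entry*, and toss it in polylogarithmic expected time. First we rearrange the dynamic program to have polylogarithmic depth. Random projections then give upper bounds on all normalized distances, and we arrange for these bounds to satisfy the recursion as inequalities. Finally, a rejection procedure uses the bounds to visit only a few places where the two objects differ.

**Outline of the Chapter** Section 1.2 defines the kernels. Section 1.3 constructs the coins and proves the main result, Theorem 1.7. Section 1.4 covers strings with arbitrary weights, and Section 1.5 covers learning. The lower bounds are in Section 1.6, followed by a discussion in Section 1.7.

## 1.2 Kernels

A *local kernel* is a function $\kappa(u,v)=\langle\chi(u),\chi(v)\rangle$ that is nonnegative for all $u,v$, where each vector $\chi(u)$ is given explicitly and has at most $\nu$ nonzero coordinates. Equality of labels is a local kernel with $\nu=1$. We write $[\,\cdot\,]$ for the indicator of a condition.

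Throughout, $N$ is an upper bound on the total size of the inputs, on $\nu$, and on the number $s$ of states defined below. The notation $\tilde O$ hides a fixed power of $\log N$. Inputs are chosen independently of the algorithm's randomness. Arithmetic, square roots and uniform random numbers have unit cost. Finite precision is treated at the end of Section 1.3.

### 1.2.1 String Kernels

Let $S$ be a local kernel on the alphabet with $S(a,a)=1$. Given length weights $w_\ell\ge0$ and position weights $\omega_x(i)\ge0$, define

$$K(x,y)=\sum_{\ell\ge1}w_\ell\sum_{i=1}^{|x|-\ell+1}\ \sum_{j=1}^{|y|-\ell+1}\omega_x(i)\,\omega_y(j)\prod_{k=0}^{\ell-1}S(x_{i+k},y_{j+k}).\tag{1.2}$$

With $S(a,b)=[a=b]$ this is the length and position weighted kernel of Vishwanathan and Smola (2004). With $S(a,b)=\mu+(1-\mu)[a=b]$ and $0<\mu<1$, each mismatch costs a factor $\mu$, and $\nu=2$ for every alphabet.

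### 1.2.2 Tree Kernels

Trees are rooted and ordered. For a local kernel $\kappa$ on nodes, the *subset tree kernel* is

$$K(T,T')=\sum_{u\in T,\ v\in T'}C(u,v),\qquad C(u,v)=\kappa(u,v)\prod_i\bigl(1+C(u^{(i)},v^{(i)})\bigr).\tag{1.3}$$

Here $u^{(i)}$ is the $i$-th child of $u$, and $C(u,v)=0$ if $u$ and $v$ have different numbers of children.

Collins and Duffy take $\kappa(u,v)=\lambda[\mathtt{label}(u)=\mathtt{label}(v)]$, where the nodes are the nonterminals of a parse tree and the labels are their productions. Then $C(u,v)$ is the sum of $\lambda^{|f|}$ over the *fragments* $f$, that is, connected sets of nodes, that occur with top node $u$ and also with top node $v$.

### 1.2.3 Lockstep Kernels

Consider binary trees, in which a node $u$ may have children $u0$ and $u1$. For a binary word $\pi$, let $u\pi$ be the corresponding descendant. Let $Q$ be a set of $s$ states and let $\bot\notin Q$. Given local kernels $\kappa_{q,p,p'}$, define for $q\in Q$

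$$C_q(u,v)=\sum_{p,p'\in Q\cup\{\bot\}}\kappa_{q,p,p'}(u,v)\,C_p(u0,v0)\,C_{p'}(u1,v1).\tag{1.4}$$

The function $C_\bot$ is always 1, while $C_q$ is 0 if either argument is missing. For a distinguished state $q_*$ and node weights $\omega\ge0$, we call

$$K(T,T')=\sum_{u\in T,\ v\in T'}\omega(u)\,\omega(v)\,C_{q_*}(u,v)$$

a *lockstep kernel*.

**Lemma 1.1**
The subset tree kernel is a lockstep kernel with two states, on binary trees of the same size, with sparsity at most $\nu+1$.

**Proof** Let $u0$ be the first child of $u$ and $u1$ its next sibling. Let $e(u,v)$ indicate that neither node has children, and $l(u,v)$ that neither has a next sibling. Omitting the arguments $(u,v)$, put

$$C=\kappa\cdot\bigl(e+B(u0,v0)\bigr),\qquad B=\bigl(1+\kappa e+\kappa B(u0,v0)\bigr)\bigl(l+B(u1,v1)\bigr).$$

By induction, $B(u,v)$ is the product of $1+C$ along the sibling lists starting at $u$ and $v$ if these have equal length, and is zero otherwise. Hence $C$ agrees with (1.3). Multiplying out gives the form (1.4). ■

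## 1.3 Kernel Programs and Coins

### 1.3.1 Definition

A *kernel program* is a sequence of steps. Each step has a finite set of *items* and a function $k$ on pairs of its items. There are three kinds of step.

- In a *base* step, $k$ is a local kernel.
- In a *sum* step, $k(u,v)=k_0(u_0,v_0)+k_1(u_1,v_1)$.
- In a *product* step, $k(u,v)=k_0(u_0,v_0)\,k_1(u_1,v_1)$.

Here $k_0,k_1$ belong to earlier steps, and $u\mapsto u_0$ and $u\mapsto u_1$ are partial maps into their items. A term with an undefined argument is zero. Base steps have *level* 1, and any other step has level one more than the larger level of its inputs. The *depth* $H$ is the largest level. We store the items and the maps, but never the pairs.

Every $k$ is nonnegative and positive semidefinite, by Schur's product theorem. All diagonal values $Z(u)=k(u,u)$ can be computed in one pass. If $Z(u)=0$ then $k(u,\cdot)=0$, so we delete $u$ and treat references to it as undefined.

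For a pair $e=(u,v)$ of remaining items of one step, define the *distance*

$$d(e)=1-\frac{k(u,v)}{\sqrt{Z(u)Z(v)}}\in[0,1].$$

Write $e_i=(u_i,v_i)$ and $d_i=d(e_i)$, and use the same convention for other functions of pairs.

At a sum step let $p_i(u)=Z(u_i)/Z(u)$, or 0 if $u_i$ is undefined. Put $c_i=\sqrt{p_i(u)p_i(v)}$ and $h=1-c_0-c_1$. By Cauchy–Schwarz, $h\ge0$. Substitution gives

$$d=h+c_0d_0+c_1d_1\quad\text{(sum)},\qquad d=d_0+d_1-d_0d_1\quad\text{(product)}.\tag{1.5}$$

Terms with $c_i=0$ are omitted, here and below.

### 1.3.2 Depth Reduction

Recursion (1.4) may have linear depth. We first grade it by Strahler number, a known way to turn polynomial recursions into linear ones (see Esparza et al., 2014). We then use the doubling and naming technique of Karp et al. (1972).

**Lemma 1.2**
The functions $C_q$ of a lockstep kernel are computed by a kernel program with $O(s^3\log^3N)$ steps and depth $O(\log^3N)$. The list of steps does not depend on the trees. Each tree $T$ contributes $O(|T|)$ items to each step, and these refer only to other items of $T$. They can be constructed in time $\tilde O(s^3\nu|T|)$.

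**Proof** Fill each missing child position with a placeholder leaf, on which all $\kappa_{q,p,p'}$ vanish. There are now at most $3N$ nodes. Let $L=\lceil\log_2(3N+1)\rceil$. The base steps are the $\kappa_{q,p,p'}$ and the constants 0 and 1.

*Grading.* Set $C^0_\bot=1$ and $C^0_q=0$ for $q\in Q$. For $r\ge1$ set $C^r_\bot=0$, write $C^{<r}=\sum_{r'<r}C^{r'}$, and define

$$C^r_q(u,v)=\sum_{p,p'}\kappa_{q,p,p'}(u,v)\Bigl(C^{r-1}_pC^{r-1}_{p'}+C^r_pC^{<r}_{p'}+C^{<r}_pC^r_{p'}\Bigr).\tag{1.6}$$

In each product the first factor is evaluated at $(u0,v0)$ and the second at $(u1,v1)$.

Every pair of grades for the two children occurs in (1.6) for exactly one $r$. Hence $C_q=\sum_rC_q^r$, by induction on the subtree at $u$. The same induction shows that $C_q^r(u,v)\neq0$ requires at least $2^r-1$ nodes in that subtree. Thus only grades $r\le L$ occur.

Fix $r$ and suppose that the lower grades are available. Regard $C^r$ as a vector indexed by $Q$. Then (1.6) reads

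$$C^r(u,v)=E(u,v)+\sum_{i\in\{0,1\}}P_0(ui,vi)\,C^r(ui,vi).\tag{1.7}$$

The vector $E$ collects the first products in (1.6), and the $s\times s$ matrix $P_0$ is given by

$$P_0(u0,v0)_{qp}=\sum_{p'}\kappa_{q,p,p'}(u,v)\,C^{<r}_{p'}(u1,v1),\qquad P_0(u1,v1)_{qp}=\sum_{p'}\kappa_{q,p',p}(u,v)\,C^{<r}_{p'}(u0,v0).$$

On all other pairs $P_0$ is zero. A sum step combines the two cases, using the partial maps "parent of a left child" and "parent of a right child". So $E$ and $P_0$ need $O(s^3)$ steps and additional depth $O(L)$.

*Doubling.* Let $\mathtt{up}_j(w)$ be the ancestor of $w$ at distance $2^j$. Put $R_0=E$ and

$$P_{j+1}(w,w')=P_j\bigl(\mathtt{up}_j(w),\mathtt{up}_j(w')\bigr)\,P_j(w,w'),$$

$$R_{j+1}(u,v)=R_j(u,v)+\sum_{|\pi|=2^j}P_j(u\pi,v\pi)\,R_j(u\pi,v\pi).\tag{1.8}$$

For $|\pi|=2^j$, the matrix $P_j(u\pi,v\pi)$ is the product, from top to bottom, of the matrices $P_0$ along $\pi$. Unrolling (1.7) gives one term for each word $\pi$, namely this product along $\pi$ times $E(u\pi,v\pi)$. By induction, $R_j$ is the sum of the terms with $|\pi|<2^j$. Therefore $R_L=C^r$.

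*Naming.* It remains to express the sum over $\pi$ in (1.8) by binary steps. Give distinct $L$-bit names to the words of length $2^j$ that describe a downward path in some input tree. There are at most $3N$ such words, since each node ends at most one such path. The name of a word is looked up from the names of its two halves, in a dictionary shared by all trees.

Let $V$ be one coordinate of $P_jR_j$. For $i=L,\dots,0$ we create a step $U_i$. Its items are the pairs $(u,y)$ such that $y$ is the $i$-bit prefix of the name of some $\pi$ of length $2^j$ for which $u\pi$ exists. Each node $u\pi$ gives rise to one item per step, so there are $O(|T|)$ items.

The step $U_L$ copies $V$ through the map $(u,\mathtt{name}(\pi))\mapsto u\pi$. For $i<L$ put

$$U_i\bigl((u,y),(v,y')\bigr)=U_{i+1}\bigl((u,y0),(v,y'0)\bigr)+U_{i+1}\bigl((u,y1),(v,y'1)\bigr).$$

Starting from two empty prefixes, this recursion pairs exactly the descendants with equal names. Hence $U_0$ equals $\sum_\pi V(u\pi,v\pi)$.

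Each of the $L^2$ choices of $(r,j)$ uses $O(s^3+sL)$ steps and adds depth $O(L)$. Ancestors and names are computed by doubling, within the stated time. ■

### 1.3.3 Distance Bounds

Fix a kernel program of depth $H$ with $N^{O(1)}$ items, and let $\gamma=1/(10H)$. We attach a unit vector $z(u)\in\mathbb R^m$ to every item. First form the unit vector

$$y(u)=\begin{cases}\chi(u)/\|\chi(u)\|&\text{at a base step},\\ \bigl(\sqrt{p_0(u)}\,z(u_0),\ \sqrt{p_1(u)}\,z(u_1)\bigr)&\text{at a sum step},\\ z(u_0)\otimes z(u_1)&\text{at a product step}.\end{cases}$$

Then set $z(u)=Gy(u)/\|Gy(u)\|$, where each step has its own matrix $G$ with $m$ rows and independent entries $\pm1/\sqrt m$. At base steps, columns are drawn when first needed and then stored. Recursive compression of tensor products appears in Plate (1995), Zanzotto and Dell'Arciprete (2012) and Ahle et al. (2020). We use it only to bound distances.

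Put $\tilde d(u,v)=1-\langle z(u),z(v)\rangle$ and $D(u,v)=1-\langle y(u),y(v)\rangle$. At base, sum and product steps respectively,

$$D=d,\qquad D=h+c_0\tilde d_0+c_1\tilde d_1,\qquad D=\tilde d_0+\tilde d_1-\tilde d_0\tilde d_1.\tag{1.9}$$

**Lemma 1.3**
For a suitable $m=O(H^2\log N)$, with probability at least $1-1/N$, every pair at every step satisfies

$$|\tilde d-D|\le\gamma D\qquad\text{and}\qquad|\tilde d-d|\le d/9.\tag{1.10}$$

**Proof** For $0<\tau<1$, the matrix $G$ changes the squared length of a fixed vector by a factor outside $1\pm\tau$ with probability at most $2e^{-m\tau^2/12}$ (Achlioptas, 2003). Take $\tau=\gamma/5$.

The vectors $y$ of a step are independent of its matrix $G$. For each pair $(u,v)$, apply the bound to an orthonormal basis $f_1,f_2$ of a plane containing $y(u)$ and $y(v)$, and to $(f_1\pm f_2)/\sqrt2$. By a union bound, with probability at least $1-1/N$, squared lengths in all these planes are preserved within $1\pm2\tau$.

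For nonzero vectors $a,a'$,

$$\Bigl\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\Bigr\|^2=\frac{\|a-a'\|^2-(\|a\|-\|a'\|)^2}{\|a\|\|a'\|}\le\frac{\|a-a'\|^2}{\|a\|\|a'\|}.$$

Applied to $Gy(u)$ and $Gy(v)$, this gives $\tilde d\le\frac{1+2\tau}{1-2\tau}D\le(1+\gamma)D$. Applied to the preimages of $z(u)$ and $z(v)$ in the plane, it gives $D\le(1+\gamma)\tilde d$. The first inequality follows.

For the second, we show that $|\tilde d-d|\le((1+\gamma)^t-1)d$ at level $t$. This suffices because $(1+\gamma)^H-1\le e^{1/10}-1<1/9$. Let $\theta=(1+\gamma)^{t-1}-1$. At base and sum steps, (1.5), (1.9) and induction give $|D-d|\le\theta d$. At a product step,

$$D-d=(\tilde d_0-d_0)(1-d_1)+(\tilde d_1-d_1)(1-d_0)-(\tilde d_0-d_0)(\tilde d_1-d_1),$$

so again $|D-d|\le\theta(d_0+d_1-2d_0d_1)+\theta^2d_0d_1\le\theta d$. Thus $|\tilde d-d|\le\gamma(1+\theta)d+\theta d=((1+\gamma)^t-1)d$. ■

We call the matrices *good* if the event in this proof occurs. For a pair at level $t$, define

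$$b=\min\bigl\{1,\ g_t\tilde d\,\bigr\},\qquad g_t=\gamma^{-1}(1-\gamma)^{-2t}.$$

This takes $O(m)$ time to evaluate. The growth of $g_t$ absorbs the error made at each level, so that $b$ satisfies (1.5) with inequalities.

**Lemma 1.4**
If the matrices are good, then $d\le b\le14Hd$ for every pair. Moreover,

$$b\ge h+c_0b_0+c_1b_1\quad\text{(sum)},\qquad b\ge b_0+b_1-b_0b_1\quad\text{(product)}.\tag{1.11}$$

**Proof** Since $(1-\gamma)^{2H}\ge4/5$, we have $10\le g_t\le12.5H$. Together with (1.10) this gives $d\le b\le14Hd$.

If $b=1$, then (1.11) follows from $0\le b_i\le1$ and $h+c_0+c_1=1$. So assume $b=g_t\tilde d<1$, and note that $b_i\le g_{t-1}\tilde d_i$.

At a sum step,

$$b\ge g_t(1-\gamma)D\ge g_{t-1}(h+c_0\tilde d_0+c_1\tilde d_1)\ge h+c_0b_0+c_1b_1.$$

At a product step, $\tilde d<\gamma$ implies $d<9\gamma/8$. Since $d_i\le d$, we get $\tilde d_i<5\gamma/4$. Hence $\tilde d_0\tilde d_1\le\gamma(\tilde d_0+\tilde d_1)$, and

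$$b\ge g_t(1-\gamma)D\ge g_t(1-\gamma)^2(\tilde d_0+\tilde d_1)\ge b_0+b_1.\qquad■$$

### 1.3.4 Exact Coins

The following procedure proposes an event using its upper bound and then corrects the proposal by rejection. This principle is familiar from Karp and Luby (1983) and from the simulation of coins (Nacu and Peres, 2005).

For a pair $e$ with $b>0$, the procedure $\mathtt{inspect}(e)$ chooses at most one of the actions listed for its step. If it chooses none, it returns 0.

| Step | Probability | Action |
|---|---|---|
| base | $d/b$ | return 1 |
| sum | $h/b$ | return 1 |
| sum | $c_ib_i/b$, for $i=0,1$ | return $\mathtt{inspect}(e_i)$ |
| product | $b_0(1-b_1)/b$ | return $\mathtt{inspect}(e_0)$ |
| product | $(1-b_0)b_1/b$ | return $\mathtt{inspect}(e_1)$ |
| product | $b_0b_1/b$ | return 1 if $\mathtt{inspect}(e_0)=1$, otherwise return $\mathtt{inspect}(e_1)$ |

By Lemma 1.4, the probabilities for each step sum to at most 1. The procedure $\mathtt{toss}(e)$ returns $1-\mathtt{inspect}(e)$ with probability $b$, and returns 1 otherwise.

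**Lemma 1.5**
If the matrices are good, then $\mathtt{toss}(u,v)$ returns 1 with probability exactly $k(u,v)/\sqrt{Z(u)Z(v)}$. It makes at most $14H^2$ calls to $\mathtt{inspect}$ in expectation.

**Proof** We show by induction on the level that $b\cdot\Pr[\mathtt{inspect}(e)=1]=d$. At a base step this holds by definition. At a sum step the left side is $h+c_0d_0+c_1d_1=d$. At a product step it is

$$d_0(1-b_1)+(1-b_0)d_1+d_0b_1+(b_0-d_0)d_1=d_0+(1-d_0)d_1=d.$$

Pairs with $b=0$ have $d=0$ and are never inspected. Thus $\mathtt{toss}(e)$ returns 1 with probability $1-d$.

Let $W(e)$ be the expected number of calls made by $\mathtt{toss}(e)$. This is $b$ times the expected number of calls in $\mathtt{inspect}(e)$, counting the first. At a product step, $\mathtt{toss}(e)$ reaches $e_0$ with probability $b_0$. It reaches $e_1$ with probability $(1-b_0)b_1+(b_0-d_0)b_1=(1-d_0)b_1$. So for the three kinds of step,

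$$W=b,\qquad W=b+c_0W_0+c_1W_1,\qquad W=b+W_0+(1-d_0)W_1.$$

The coefficients of $W_0,W_1$ are those of $d_0,d_1$ in $d=h+c_0d_0+c_1d_1$ and $d=d_0+(1-d_0)d_1$. Since $b\le14Hd$, induction gives $W\le14Htd$ at level $t$. ■

The projections thus introduce no bias, and their dimension does not depend on $\varepsilon$.

### 1.3.5 Efficient Kernel Computation

The last ingredient is the sampling argument of Backurs et al. (2021), in the form we need. From now on $0<\varepsilon,\eta\le1/2$.

**Lemma 1.6**
Let $K$ be positive semidefinite. Suppose we know $B\ge1$ and $\Lambda$ with $0<\Lambda\le B\sqrt{K(x,x)K(y,y)}$. Suppose also that we can toss independent coins of bias $K(x,y)/\Lambda$ in expected time at most $\tau$. Then (1.1) can be achieved with probability $1-\eta$ in time $O(\tau B\varepsilon^{-2}\log(1/\eta))$.

**Proof** Multiply the average of $M=\lceil10B/\varepsilon^2\rceil$ tosses by $\Lambda$. The result has mean $K(x,y)$ and variance at most

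$$\Lambda K(x,y)/M\le\varepsilon^2K(x,x)K(y,y)/10.$$

Abandon the trial if it takes more than $10M\tau$ time. By the inequalities of Chebyshev and Markov, it finishes and satisfies (1.1) with probability at least $4/5$. Return the median of $O(\log(1/\eta))$ trials. ■

**Theorem 1.7**
Let $K$ be a lockstep kernel with $s$ states and sparsity $\nu$. Each tree $T$ can be indexed in time $\tilde O(s^3\nu|T|)$ so that the following holds with probability at least $1-1/N$. For any two indexed trees, an estimate satisfying (1.1) with probability $1-\eta$ can be computed in time

$$\tilde O\Bigl(\nu\sqrt{|T||T'|}\;\varepsilon^{-2}\log(1/\eta)\Bigr).$$

**Proof** The index of $T$ consists of its items in the program of Lemma 1.2, with their values $Z$ and vectors $z$. Both $H$ and $m$ are polylogarithmic, so each item costs $\tilde O(\nu)$ time. Assume that the matrices are good.

Let $\xi_u=\omega(u)\sqrt{C_{q_*}(u,u)}$ and $\Lambda(T)=\sum_{u\in T}\xi_u$, and store the prefix sums of $\xi$. By Cauchy–Schwarz and the nonnegativity of $C_{q_*}$,

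$$\Lambda(T)^2\le|T|\sum_{u\in T}\xi_u^2\le|T|\,K(T,T).\tag{1.12}$$

If $\Lambda(T)\Lambda(T')=0$, then $K(T,T')=0$. Otherwise draw $u\in T$ and $v\in T'$ independently with probabilities proportional to $\xi$, and run $\mathtt{toss}(u,v)$ at the step that computes $C_{q_*}$. By Lemma 1.5 this takes expected time $\tilde O(\nu)$ and returns 1 with probability

$$\sum_{u,v}\frac{\xi_u\xi_v}{\Lambda(T)\Lambda(T')}\cdot\frac{C_{q_*}(u,v)}{\sqrt{C_{q_*}(u,u)C_{q_*}(v,v)}}=\frac{K(T,T')}{\Lambda(T)\Lambda(T')}.\tag{1.13}$$

Apply Lemma 1.6 with $B=\sqrt{|T||T'|}$. ■

**Corollary 1.8**
For any $\lambda>0$ and any two ordered trees with at most $n$ nodes, the normalized Collins–Duffy kernel can be estimated to additive error $\varepsilon$, with probability $9/10$, in time $\tilde O(n/\varepsilon^2)$. The bound does not depend on $\lambda$, the heights, the degrees or the number of labels.

**Proof** By Lemma 1.1 and Theorem 1.7, we can estimate $K(T,T')$, $K(T,T)$ and $K(T',T')$ with parameter $\varepsilon/4$. The last two estimates have relative error $\varepsilon/4$. The quotient therefore has error at most $(\varepsilon/2)/(1-\varepsilon/4)\le\varepsilon$. ■

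**Finite precision** Suppose the input numbers have polylogarithmic length, and compute in floating point with $P$-bit mantissas. The values $Z$ are sums and products of nonnegative numbers, so their relative errors grow by a constant factor per level. For good matrices, the absolute errors in $z$ grow by a factor $N^{O(1)}$ per level, because $\|Gy\|\ge1/2$. Hence $b$, $c_i$, $h$ and the base distances have absolute error at most $\zeta=N^{O(H)}2^{-P}$.

Couple the exact and the rounded runs. A call to $\mathtt{inspect}(e)$ takes different branches with probability $O(\zeta/b(e))$. By induction down the recursion, each of the at most $2^H$ possible calls occurs in the exact run with probability at most $b(e)$. So the two tosses differ with probability $O(2^H\zeta)$. It suffices to take $P=O(H\log N+\log(1/\varepsilon))$, and the bounds carry over to the word RAM with a further factor polylogarithmic in $N/\varepsilon$.

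## 1.4 Weights and Mismatches

A string is a path, so (1.2) with $w_\ell=\lambda^\ell$ is a lockstep kernel with one state. Arbitrary weights $w_\ell$ need not come from a recursion with few states. We handle them by sampling the length as well.

**Theorem 1.9**
Let $S$ be a local kernel with unit diagonal and sparsity $\nu$. Each string $x$, with nonnegative position weights, can be indexed in time $\tilde O(\nu|x|)$ so that the following holds with probability at least $1-1/N$. For any two indexed strings and any nonnegative length weights, the kernel (1.2) can be estimated to accuracy (1.1), with probability $1-\eta$, in time

$$\tilde O\Bigl(\nu\sqrt{|x||y|}\;\varepsilon^{-2}\log(1/\eta)\Bigr).$$

The length weights may be chosen after indexing.

**Proof** Use the kernel program

$$k_0(i,j)=S(x_i,y_j),\qquad k_{t+1}(i,j)=k_t(i,j)\,k_t(i+2^t,j+2^t).$$

The items of step $t$ are the positions, in all strings, at which a substring of length $2^t$ starts. The depth is $O(\log N)$ and every diagonal value is 1. Split a length $\ell$ into powers of two and take the conjunction of independent tosses for the corresponding blocks. By Lemma 1.5 this gives a coin of bias $\prod_{k<\ell}S(x_{i+k},y_{j+k})$ in expected time $\tilde O(\nu)$.

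Let

$$\Omega_\ell(x)=\sum_{i\le|x|-\ell+1}\omega_x(i),\qquad\Lambda=\sum_\ell w_\ell\,\Omega_\ell(x)\,\Omega_\ell(y).$$

With stored prefix sums, the nonzero terms of $\Lambda$ can be tabulated in time $O(\min\{|x|,|y|\})$. If $\Lambda=0$, the kernel is zero. Otherwise draw $\ell$ in proportion to its term, and draw admissible positions $i,j$ in proportion to their weights. The coin for $(i,j,\ell)$ then has overall bias $K(x,y)/\Lambda$.

Keeping only the terms with $i=j$ in $K(x,x)$ shows that

$$\sum_\ell w_\ell\Omega_\ell(x)^2\le|x|\sum_\ell w_\ell\sum_{i\le|x|-\ell+1}\omega_x(i)^2\le|x|\,K(x,x).$$

Cauchy–Schwarz gives $\Lambda\le\sqrt{|x||y|\,K(x,x)K(y,y)}$, and Lemma 1.6 applies. ■

## 1.5 Optimization and Prediction

In this section $K$ is a lockstep kernel with fixed $s$ and $\nu$, and all trees have $K(T,T)>0$. Let $\psi(T)$ be the unit feature vector of $\bar K$.

### 1.5.1 Prediction

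**Corollary 1.10**
Let $f(T)=\sum_i\alpha_i\bar K(T_i,T)$, where each support tree has at most $n$ nodes. After $\tilde O(\varepsilon^{-2}\sum_i|T_i|)$ preprocessing, $f(T)$ can be estimated to within $\varepsilon\|\alpha\|_1$, with probability $9/10$, in time

$$\tilde O\Bigl(\bigl(|T|+\sqrt{n|T|}\,\bigr)\varepsilon^{-2}\Bigr).$$

**Proof** Index the support trees and estimate each $\sqrt{K(T_i,T_i)}$ by $\sigma_i$, with relative error $\varepsilon/10$ and $\eta=N^{-2}$. At query time do the same for $T$, obtaining $\sigma$. Draw $i$ in proportion to $|\alpha_i|$, toss the coin (1.13) for $(T_i,T)$, and multiply its outcome by

$$\operatorname{sign}(\alpha_i)\,\|\alpha\|_1\,\frac{\Lambda(T_i)\Lambda(T)}{\sigma_i\sigma}.$$

The mean is within $\varepsilon\|\alpha\|_1/2$ of $f(T)$. By (1.12) and $\bar K\le1$, the second moment is $O(\|\alpha\|_1^2\sqrt{n|T|})$. Average $O(\sqrt{n|T|}/\varepsilon^2)$ samples, with a time limit as in Lemma 1.6. ■

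For this accuracy, the number of support vectors enters the query time only through $\log N$.

### 1.5.2 Training

For labeled trees $(T_i,y_i)$ with $y_i=\pm1$, let $\mathcal R(w)$ be the average of the hinge losses $\max\{0,1-y_i\langle w,\psi(T_i)\rangle\}$. The usual analysis of online gradient descent (Zinkevich, 2003) tolerates our errors.

**Corollary 1.11**
Suppose each training tree has at most $n$ nodes. Let $\rho\ge1$ and $J=\lceil\rho^2/\varepsilon^2\rceil$. In time $\tilde O(nJ^4)$ one can find $\bar w$, supported on at most $J$ trees, with

$$\mathbb E\,\mathcal R(\bar w)\le\min_{\|w\|\le\rho}\mathcal R(w)+3\varepsilon.$$

**Proof** Start with $w_1=0$. In round $t\le J$, draw a random example $(T,y)$, with loss function $l_t$, and estimate the margin $\mu=y\langle w_t,\psi(T)\rangle$. Put $a_t=y\psi(T)$ if the estimate is below 1, and $a_t=0$ otherwise. Set $w_{t+1}=w_t+\varepsilon a_t$.

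The absolute values of the coefficients of $w_t$ sum to at most $\varepsilon J$. Kernel values of accuracy $1/J$ therefore give $\mu$ to within $\varepsilon$. There are at most $J^2$ such values, each costing $\tilde O(nJ^2)$. Choose $N$ and $\eta$ so that each margin estimate fails with probability at most $\varepsilon/(2J)$.

When the estimate succeeds, checking the two cases gives, for every $w$,

$$l_t(w_t)-l_t(w)\le\langle a_t,w-w_t\rangle+\varepsilon.$$

When it fails, the same holds with $|1-\mu|\le2J$ in place of $\varepsilon$. For $\|w\|\le\rho$, expanding $\|w_{t+1}-w\|^2$ and summing over $t$ gives

$$\sum_t\langle a_t,w-w_t\rangle\le\frac{\rho^2}{2\varepsilon}+\frac{\varepsilon J}2\le\varepsilon J.$$

The example in round $t$ is independent of $w_t$. Taking expectations and using convexity proves the claim for $\bar w=J^{-1}\sum_tw_t$. ■

## 1.6 Lower Bounds

We now show that (1.1) cannot be replaced by exact evaluation or by relative error. The model is the randomized word RAM, and SETH denotes the Strong Exponential Time Hypothesis for randomized algorithms.

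We use the following consequence of SETH (Williams, 2005). Given two sets of $M$ vectors in $\{0,1\}^k$, with $k=\lceil\log^2M\rceil$, no algorithm decides in time $O(M^{2-c})$, for any constant $c>0$, whether some vector of the first set is orthogonal to some vector of the second. The reduction follows the pattern used by Backurs et al. (2017) for Gaussian kernels.

**Theorem 1.12**
Assume SETH and let $0<\delta<1$. None of the following can be done in time $O(n^{2-\delta})$ on inputs of size $n$.

1. Evaluating the Collins–Duffy kernel exactly, for any fixed rational $\lambda>0$.
2. Approximating it within a factor $2^{n^{\delta/4}}$, for $\lambda=1$.
3. Approximating (1.2) within a factor $2^{n^{\delta/4}}$, with the length weights given in the input.

This holds already for binary trees over a fixed set of labels, and for one fixed matrix $S$ on four letters.

**Proof** We use a standard encoding into Hamming distance. Encode vectors $x$ of the first set by $0\mapsto011$ and $1\mapsto000$. Encode vectors $y$ of the second by $0\mapsto001$ and $1\mapsto111$. Repeat each word $t$ times, to length $\ell=3kt$. The words of $x$ and $y$ then agree in

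$$A(x,y)=2t\bigl(k-\langle x,y\rangle\bigr)$$

positions. The maximum $A^*$ is $2tk$ if there is an orthogonal pair, and at most $2tk-2t$ otherwise.

For each word build a gadget around a downward path. The path has a node labeled $\mathtt{top}$, then $\ell$ nodes labeled $\circ$, a node labeled $\mathtt{mid}$, then $\ell$ nodes labeled $\bullet$, and finally a leaf labeled $\mathtt c$. The $i$-th node $\circ$ also has a left leaf carrying the $i$-th bit of the word. Each node $\bullet$ also has a left leaf labeled $\mathtt c$. Call the part below $\mathtt{mid}$ the *tail*, and let $Y=1+C(v,v)$ for its root $v$.

Join the gadgets of each set into one tree, using binary nodes whose label does not occur in the other tree. The resulting trees $T,T'$ have $n=\Theta(Mkt)$ nodes, and every common fragment lies within a gadget.

**Claim 1** In $T'$, replace $\mathtt{top}$, $\mathtt{mid}$, both or neither by unused labels. By inclusion and exclusion, the four kernel values give the total weight of the matches that contain both $\mathtt{top}$ and $\mathtt{mid}$. This weight is

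$$\lambda^{\ell+2}\,Y\sum_{x,y}(1+\lambda)^{A(x,y)}.$$

Choose $t=O(\log M)$ with $(1+\lambda)^{2t}>M^2$. The sum is then at least $(1+\lambda)^{2tk}$ exactly when an orthogonal pair exists. All numbers have polylogarithmic length and $n=M^{1+o(1)}$, which proves the claim.

**Claim 2** For $\lambda=1$ we have $K(T,T')\ge Y2^{A^*}$. A fixed pair of nodes has at most $Y2^{A^*}$ common fragments containing $\mathtt{mid}$, since that label aligns the two gadgets. It has at most $Y$ other common fragments, since these lie either in the tail or above $\mathtt{mid}$, where the comb has the shape of the tail without its last leaf. Hence

$$Y2^{A^*}\le K(T,T')\le2n^2\,Y2^{A^*}.$$

Take $t=\lceil M^{\delta/2}\rceil$, so that $n=M^{1+\delta/2+o(1)}$. Then $n^{\delta/4}+\log n=o(t)$, and the approximation distinguishes the two cases for $A^*$. The running time would be $M^{2-\delta^2/2+o(1)}$, which contradicts SETH.

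**Claim 3** Concatenate the words of the first set with a separator $\mathtt a$, and those of the second with a separator $\mathtt b$. Let $S$ have unit diagonal, $S(0,1)=S(1,0)=1/2$, and all other entries zero. Give weight 1 to every position and to the length $\ell$, and weight 0 to all other lengths. The kernel is $\sum_{x,y}2^{A(x,y)-\ell}$, which lies between $2^{A^*-\ell}$ and $M^22^{A^*-\ell}$. Conclude as in Claim 2. ■

## 1.7 Conclusion

The subset tree kernel needs essentially quadratic time when its exact value is required, unless SETH fails. Its normalized value can be estimated in near-linear time on all trees. The same two statements hold for the inexact substring kernels (1.2), whose length and position weights may be any nonnegative numbers.

The power of the logarithm in our bounds is large, and we make no claim about practical speed. The proofs need nonnegative local kernels and children that are compared position by position. They therefore do not cover insertions, deletions or unordered matching. It also remains open whether the index of an arbitrary tree can be replaced, in near-linear time, by a single short feature vector. That would make each comparison take polylogarithmic time.
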